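\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\rn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}_{\infty}}
\newcommand{\ks}{\kappa_{\Sigma}}
\newcommand{\kg}{\kappa_{\Gamma}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of Structure Recovery for Sparse GGMs\\ over Multiple Access Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central machine receives only the signs of Gaussian samples and must find the graph of the underlying Gaussian Graphical Model (GGM). The main theorem of Tavassolipour et al.\ gives a sample size at which the graphical lasso does so. We give a short, self-contained proof of this guarantee. It solves one linear system and uses the positivity of one quadratic form, with no restricted program, series expansion or fixed-point theorem. One constant of the theorem needs a correction, because we show that the printed statement is false for some models with a small incoherence parameter. Our proof gives the printed statement whenever that parameter is not too small. In all cases it gives a stronger statement than the original argument supports.
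\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{W}{hen} the coordinates of a dataset are recorded on different machines, their dependencies must be learned from whatever the network can carry. For Gaussian data, these dependencies form the graph of a Gaussian Graphical Model (GGM), whose edges are the nonzero entries of the precision matrix.

Tavassolipour et al.\ \cite{src} study this problem over a multiple access channel. In their \emph{Signs method}, each machine sends the sign of each sample, and a central machine runs the graphical lasso on the resulting correlation estimates. Their main theorem \cite[Theorem 1]{src} gives one sample size that excludes false edges and another that recovers all edges with their signs. Both involve the constant
\begin{equation}\label{eq:K0}
K_0=\max\{\ks\kg,\ \ks^3\kg^2\},
\end{equation}
in the notation of Section~\ref{sec:problem}. The theorem is deduced from a tail bound and two theorems of Ravikumar et al.\ \cite{rwry}, which contain nearly all of the difficulty.

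We replace those two theorems by a half-page argument, Lemma~\ref{lem:main}. The optimality conditions already show that the fitted covariance $W=\hT^{-1}$ is entrywise close to the true covariance $Q=\Theta_x^{-1}$. With $W$ held fixed, the exact identity $W-Q=Q(\Theta_x-\hT)W$ is \emph{linear} in the estimation error. The rest is linear algebra.

We prove both parts of the theorem with the same estimator, assumptions, regularization parameter and success probability, and with any
\begin{equation}\label{eq:K}
K\ge \frac{\ks\kg}{2\alpha}
\end{equation}
in place of $K_0$, where $\alpha$ is the incoherence parameter. This compares with \cite{src} as follows.
\begin{itemize}
\item If $2\alpha\ks^2\kg\ge1$, we may take $K=K_0$, which is the printed statement.
\item We may always take $K=(1+8/\alpha)K_0$, which is what the argument of \cite{rwry} supports. The smallest $K$ in \eqref{eq:K} is at least $16$ times smaller.
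\item We do not prove the printed statement for every $\alpha$, because it is false. Theorem~\ref{thm:counter} gives a counterexample and shows that the order $1/\alpha$ in \eqref{eq:K} is necessary.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:signs} contains the whole proof of the main theorem. Section~\ref{sec:uncoded} applies it to the second scheme of \cite{src}. Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:conclusion} sums up.

\section{Related Work}\label{sec:related}
Ravikumar et al.\ \cite{rwry} analyze the graphical lasso by the primal-dual witness method. They introduce a second program restricted to the true support and bound the remainder of the matrix inverse by a power series. They then locate the restricted solution by Brouwer's theorem and verify strict dual feasibility.

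Graczyk et al.\ \cite{gknw} sharpen this analysis and extend it to polyhedral penalties. Their proof also uses a restricted program, remainder bounds and a fixed-point argument. They point out that one step of \cite{rwry} has a gap and needs an additional factor \cite[Section 3.4]{gknw}. That observation is theirs, and we do not claim to improve on their bounds. We are not aware of an earlier counterexample to the statement itself. The recent latent-variable analysis of Peng and Shen \cite{ps} likewise builds a witness by Brouwer's theorem.

For the linear lasso, van de Geer and B\"uhlmann \cite[Lemma 6.2 and Section 11.2]{vdgb} exclude false positives directly from the optimality conditions, and they transfer incoherence to a nearby Gram matrix. See \cite{vdgm} for quasi-likelihood losses. Steps 2 and 3 of our proof adapt these ideas. The closeness of $W$ to the input matrix is the dual constraint of Banerjee et al.\ \cite{bed}, and measuring the error after applying the Hessian also appears in \cite{gknw}. What we add is the use of $X\mapsto QXW$ as the Gram operator, which makes the lasso argument apply exactly.

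The estimator and the tail bound of Lemma~\ref{lem:tail} are from \cite{src}, and we include the proof for completeness. Liu et al.\ \cite{liu} treat rank correlations in a similar way. Such estimates can be indefinite, in which case the graphical lasso may have no solution \cite{fan}. We therefore prove existence as well.

\section{Problem Formulation}\label{sec:problem}
Let $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$ be independent samples from $\mathcal N(\mathbf 0,Q)$, where $Q\succ0$ is $d\times d$ with unit diagonal. Machine $j$ holds the $j$th coordinate of every sample. Put $\Theta_x=Q^{-1}$ and $S=\{(j,k):(\Theta_x)_{jk}\ne0\}$, so that $S$ contains the diagonal. As in \cite{rwry}, the maximum degree $\Delta$ is the largest number of nonzero entries in a row of $\Theta_x$; Remark~\ref{rem:degree} covers the other convention. Let $\theta_{\min}$ be the smallest absolute value of a nonzero off-diagonal entry of $\Theta_x$.

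From a symmetric estimate $\hS$ of $Q$, the central machine computes
\begin{equation}\label{eq:glasso}
\hT=\arg\min_{\Theta\succ0}\Big\{\operatorname{tr}(\hS\Theta)-\log\det\Theta+\lambda\sum_{j\ne k}|\Theta_{jk}|\Big\}.
\end{equation}
The event $\mathcal M(\hT;\Theta_x)$ means that $\hT$ and $\Theta_x$ have the same zero entries and the same signs.

We write $\|X\|$ for the largest absolute \emph{entry} of $X$ and $\rn{X}$ for its largest absolute row sum, so that $\|XY\|\le\rn{X}\|Y\|$. We also write $\langle X,Y\rangle=\sum_{j,k}X_{jk}Y_{jk}$, and $X_S$ for the entries indexed by $S$. Let $\Gamma=Q\otimes Q$, the matrix of the map $X\mapsto QXQ$. The hypotheses are those of \cite{src,rwry}.

\begin{assumption}[Incoherence]\label{as:1}
$\rn{\Gamma_{S^cS}\Gamma_{SS}^{-1}}\le1-\alpha$, where $\alpha\in(0,1]$.
\end{assumption}
\begin{assumption}[Covariance control]\label{as:2}
$\rn{Q}\le\ks$ and $\rn{\Gamma_{SS}^{-1}}\le\kg$.
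\end{assumption}

If $X$ is supported on $S$, then $(QXQ)_S=\Gamma_{SS}X_S$ and $(QXQ)_{S^c}=\Gamma_{S^cS}X_S$. So the two conditions on $\Gamma$ say exactly that every such $X$, symmetric or not, satisfies
\begin{equation}\label{eq:as}
\|(QXQ)_{S^c}\|\le(1-\alpha)\|(QXQ)_S\|,\qquad \|X\|\le\kg\|(QXQ)_S\|.
\end{equation}

\section{Signs Method}\label{sec:signs}
As in \cite{src}, the channel is assumed to deliver one bit per sample from each machine without error. Let $\hat\beta_{jk}$ be the fraction of samples whose $j$th and $k$th coordinates have the same sign. The central machine uses\footnote{This is the entrywise estimator of \cite{src}. Its matrix form there has $\pi/2$ in place of $\pi$, a misprint that would make the diagonal zero.}
\begin{equation}\label{eq:signs}
\hS_{jk}=-\cos(\pi\hat\beta_{jk}),
\end{equation}
which has unit diagonal.

\begin{lemma}\label{lem:tail}
Let $0<\epsilon\le1$ and $\delta=\pi\sqrt{\frac1{2n}\ln\frac2\epsilon}$. Then $\|\hS-Q\|\le\delta$ with probability at least $1-d^2\epsilon$.
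\end{lemma}
\begin{proof}
Write $Q_{jk}=\cos\phi$ with $\phi\in[0,\pi]$. The pair $(x_j,x_k)$ is distributed as the projections of a standard planar Gaussian on two unit vectors at angle $\phi$. By rotation invariance, the signs agree with probability $\beta=1-\phi/\pi$, so $Q_{jk}=-\cos(\pi\beta)$. Hence $|\hS_{jk}-Q_{jk}|\le\pi|\hat\beta_{jk}-\beta|$. Hoeffding's inequality \cite{hoef} gives $\Pr(|\hat\beta_{jk}-\beta|\ge\delta/\pi)\le2e^{-2n\delta^2/\pi^2}=\epsilon$. Take a union bound over $(j,k)$.
\end{proof}

The rest of the argument is deterministic.

\begin{lemma}\label{lem:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Let $\hS$ be symmetric with unit diagonal and $\|\hS-Q\|\le\delta$. Put $\lambda=8\delta/\alpha$ and $r=\lambda+\delta$, and suppose that
\[
\eta:=\ks\kg\Delta r\le\alpha/3 .
\]
Then \eqref{eq:glasso} has a unique solution $\hT$, it is supported on $S$, and $\|\hT-\Theta_x\|\le\frac32\kg r$.
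\end{lemma}
\begin{proof}
\emph{Step 1: optimality.} The matrix $\hS-Q$ has zero diagonal and $\|\hS-Q\|\le\lambda$. So the objective is at least $\operatorname{tr}(Q\Theta)-\log\det\Theta$, which tends to infinity as an eigenvalue of $\Theta$ tends to $0$ or $\infty$. A minimizer therefore exists, and it is unique by strict convexity.

Put $W=\hT^{-1}$ and $E=W-Q$. The optimality condition is $W=\hS+\lambda Z$, where $Z_{jj}=0$, $\|Z\|\le1$, and $Z_{jk}\hT_{jk}=|\hT_{jk}|$ for $j\ne k$. Hence
\begin{equation}\label{eq:kkt}
\|E\|\le r,\qquad E_{jk}\hT_{jk}\ge(\lambda-\delta)|\hT_{jk}|\quad(j\ne k).
\end{equation}

\emph{Step 2: a linear system.} Every real $d\times d$ matrix $X\ne0$ satisfies
\begin{equation}\label{eq:pos}
\langle X,QXW\rangle=\langle Q^{1/2}XW^{1/2},\,Q^{1/2}XW^{1/2}\rangle>0 .
\end{equation}
So the linear map $X\mapsto(QXW)_S$ is injective on the matrices supported on $S$, and therefore onto $\mathbb R^S$. Let $X$ be the matrix supported on $S$ with
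\[
(QXW)_S=E_S,
\]
and put $\mu=\|(QXQ)_S\|$. We have $QXW=QXQ+QXE$. By \eqref{eq:as} and \eqref{eq:kkt}, $\|QXE\|\le\ks\cdot\Delta\|X\|\cdot r\le\eta\mu$. Reading the decomposition on $S$, and then on $S^c$ with \eqref{eq:as}, gives
\begin{equation}\label{eq:mu}
\mu\le r+\eta\mu,\qquad \|(QXW)_{S^c}\|\le(1-\alpha+\eta)\mu .
\end{equation}
Since $\eta\le\alpha/3$, we get $\mu\le r/(1-\alpha/3)\le\frac32r$ and
\begin{equation}\label{eq:off}
\|(QXW)_{S^c}\|\le\frac{1-2\alpha/3}{1-\alpha/3}\,r\le r-\frac{\alpha r}{3}\le r-2\delta=\lambda-\delta .
\end{equation}

\emph{Step 3: $X$ is the estimation error.} Put $N=X-(\Theta_x-\hT)$. Since $Q(\Theta_x-\hT)W=W-Q=E$, we have $QNW=QXW-E$, which vanishes on $S$. On $S^c$ we have $N=\hT$. By \eqref{eq:kkt} and \eqref{eq:off},
\[
\langle N,QNW\rangle=\sum_{(j,k)\in S^c}\Big(\hT_{jk}(QXW)_{jk}-\hT_{jk}E_{jk}\Big)\le0 .
\]
Now \eqref{eq:pos} forces $N=0$. Thus $\hT=\Theta_x-X$ is supported on $S$, and $\|X\|\le\kg\mu\le\frac32\kg r$.
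\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $0<\epsilon\le d^{-2}$, and let $K\ge\ks\kg/(2\alpha)$. Consider \eqref{eq:glasso} with the input \eqref{eq:signs} and $\lambda=(8\pi/\alpha)\sqrt{\frac1{2n}\ln\frac2\epsilon}$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that
\[
n>C_{\rm sign}^2\,\Delta^2\Big(1+\frac8\alpha\Big)^2\ln\frac2\epsilon,\qquad C_{\rm sign}=3\sqrt2\,\pi K .
\]
Then, with probability at least $1-d^2\epsilon$, there is a unique solution $\hT$ and all of its edges are true edges.
\item Suppose that
\[
n>T_{\rm sign}^2\Big(1+\frac8\alpha\Big)^2\ln\frac2\epsilon,\qquad T_{\rm sign}=\sqrt2\,\pi\max\{\kg\theta_{\min}^{-1},\,3\Delta K\}.
\]
Then $\Pr\big(\mathcal M(\hT;\Theta_x)\big)\ge1-d^2\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:tail} and work on the event $\|\hS-Q\|\le\delta$. Then $\lambda=8\delta/\alpha$ and $r=(1+8/\alpha)\delta$. The hypothesis of (a) reads $6K\Delta r<1$. It gives $\eta<\alpha/3$, so Lemma~\ref{lem:main} proves (a). The hypothesis of (b) adds $2\kg r<\theta_{\min}$. Then $\|\hT-\Theta_x\|<\theta_{\min}$, so every true edge keeps its sign. Both diagonals are positive, and (b) follows.
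\end{proof}

\begin{remark}
Theorem 1 of \cite{src} is this statement with $K=K_0$, which is allowed when $2\alpha\ks^2\kg\ge1$. The proof in \cite{rwry} bounds a remainder by $\frac32\Delta\ks^3(2\kg r)^2$ and needs it to be at most $\delta$. That requirement is $6K\Delta r\le1$ with $K=(1+8/\alpha)\ks^3\kg^2$. The original route thus supports $K=(1+8/\alpha)K_0$, which always satisfies \eqref{eq:K}.
\end{remark}

\begin{remark}\label{rem:degree}
Suppose that $\Delta$ counts only off-diagonal entries. If $\Delta\ge1$, a row has at most $2\Delta$ nonzero entries, and the same proof works for $K\ge\ks\kg/\alpha$. If $\Delta=0$, then $Q=I$, and $\hT=I$ satisfies the optimality condition on the event of Lemma~\ref{lem:tail}.
\end{remark}

\section{Uncoded Method}\label{sec:uncoded}
In the second scheme of \cite{src}, each channel use carries two unquantized samples, stacked as $\tilde{\mathbf x}\in\mathbb R^{2d}$. The receiver sees $n/2$ independent copies of $\widetilde H\tilde{\mathbf x}+\mathbf z$. Here $\widetilde H$ is known and invertible, and $\mathbf z\sim\mathcal N(\mathbf 0,\sigma_z^2I)$ is independent noise.

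The receiver forms the sample covariance of $\mathbf w=\tilde{\mathbf x}+\widetilde H^{-1}\mathbf z$ and subtracts $\sigma_z^2\widetilde H^{-1}\widetilde H^{-T}$. The average of the two diagonal $d\times d$ blocks is $\hS$. Each coordinate of $\mathbf w$ has variance at most $\nu=1+\sigma_z^2/\sigma_{\min}^2(\widetilde H)$, where $\sigma_{\min}$ is the smallest singular value.

\begin{theorem}\label{thm:uncoded}
Let $c\ge8\nu^2$. For this $\hS$ and $\lambda=(8/\alpha)\sqrt{\frac{2c}{n}\ln\frac8\epsilon}$, Theorem~\ref{thm:main} holds with $\ln\frac8\epsilon$ in place of $\ln\frac2\epsilon$ and with the constants
\[
C_{\rm uncoded}=6\sqrt{2c}\,K,\qquad T_{\rm uncoded}=2\sqrt{2c}\,\max\{\kg\theta_{\min}^{-1},\,3\Delta K\}.
\]
\end{theorem}
\begin{proof}
Put $\delta=\alpha\lambda/8$ and $r=\lambda+\delta$. The hypotheses again read $6K\Delta r<1$ and, in (b), also $2\kg r<\theta_{\min}$. We have $\ks\ge1$, and $X=e_1e_1^T$ in \eqref{eq:as} gives $\kg\ge1$. Hence $\delta<1$.

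Write $4w_jw_k=(w_j+w_k)^2-(w_j-w_k)^2$. The variances of $w_j\pm w_k$ sum to at most $4\nu$. We use the bound $\Pr(|\chi^2_\ell/\ell-1|\ge\tau)\le2e^{-\ell\tau^2/8}$ for $0<\tau<1$ \cite[Example 2.11]{wain}, with $\ell=n/2$ and $\tau=\delta/\nu$. Applied to both squares in both blocks, it gives
\[
\Pr(|\hS_{jk}-Q_{jk}|>\delta)\le8e^{-n\delta^2/(16\nu^2)}\le\epsilon .
\]
So $\|\hS-Q\|\le\delta$ with probability at least $1-d^2\epsilon$.

Lemma~\ref{lem:main} used the unit diagonal of $\hS$ only for existence. Here $\hS-(1-\delta)Q$ has a nonnegative diagonal and entries of size at most $2\delta\le\lambda$. The objective is then at least $(1-\delta)\operatorname{tr}(Q\Theta)-\log\det\Theta$, so a minimizer exists. The rest is unchanged.
\end{proof}

\begin{remark}
Theorem 2 of \cite{src} has $3200$ in place of $8$ in $c$, and an eigenvalue of $\widetilde H$ in place of the singular value. It also repeats the $\lambda$ of the Signs method, which does not depend on the channel noise. We use the $\lambda$ that matches the tail bound.
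\end{remark}

\section{Necessity of the Correction}\label{sec:counter}
This section is not used in the proofs above. All asymptotics are as $m\to\infty$, and $a\ll b$ means $a/b\to0$.

\begin{theorem}\label{thm:counter}
For all large $m$ there is a GGM with unit variances, $d=\Delta=m+6$ and $\theta_{\min}\asymp1/m$ that satisfies Assumptions \ref{as:1} and \ref{as:2} with $\alpha=1/m$ and $\ks,\kg=O(1)$, and has the following property. Let $\epsilon=d^{-3}$ and
\begin{equation}\label{eq:range}
m^4\ll \frac{n}{\ln(2/\epsilon)}\ll m^6 .
\end{equation}
Then, for large $m$, the Signs method with the $\lambda$ of Theorem~\ref{thm:main} returns a false edge with probability at least $1-1/d$.
\end{theorem}
\begin{proof}
\emph{The model.} Split the vertices into sets $A,B,C$ of sizes $3,3,m$. Let $R$ be the $m\times m$ matrix with unit diagonal and all other entries $1/(m-1)$. Its row sums are $2$, and the off-diagonal entries of $R^{-1}$ are $-1/(2m-4)$. Let
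\[
M=\frac13\begin{bmatrix}3&2&2\\2&3&0\\2&0&3\end{bmatrix}\succ0,\qquad
M^{-1}=\begin{bmatrix}9&-6&-6\\-6&5&4\\-6&4&5\end{bmatrix}.
\]
Define $t\in(0,\frac12)$ by $2t+t^2=1-1/m$. Put $u=(t/m)\one\in\mathbb R^C$ and $v=u^TRu=2t^2/m$. Take independent $\mathbf x_C\sim\mathcal N(\mathbf 0,R)$ and $\mathbf z_A,\mathbf z_B\sim\mathcal N(\mathbf 0,(1-v)M)$, and set
\[
\mathbf x_A=(u^T\mathbf x_C)\one+\mathbf z_A,\qquad \mathbf x_B=(u^T\mathbf x_C)\one+\mathbf z_B .
\]
All variances are $1$. The joint density gives $(\Theta_x)_{AB}=0$ and
\[
(\Theta_x)_{AA}=\frac{M^{-1}}{1-v},\qquad
(\Theta_x)_{AC}=\frac{(3,-3,-3)^Tu^T}{1-v},\qquad
(\Theta_x)_{CC}=R^{-1}+\frac{6uu^T}{1-v},
\]
with the same formulas for $B$ in place of $A$. For large $m$ it follows that $S^c=(A\times B)\cup(B\times A)$, that $\theta_{\min}\asymp1/m$, and that $\rn{Q}$ and $\rn{\Theta_x}$ are bounded. Let $a$ and $b$ be the first vertices of $A$ and $B$. For distinct $j,k\in C$,
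\begin{equation}\label{eq:pattern}
(\Theta_x)_{aj}>0,\qquad(\Theta_x)_{bj}>0,\qquad(\Theta_x)_{jk}<0 .
\end{equation}

\emph{The assumptions.} Extend $u$ by zeros and put $f_i=e_i-u$ for $i\in A\cup B$. Since $f_i^T\mathbf x=z_i$, the vector $Qf_i=\operatorname{cov}(\mathbf x,z_i)$ is supported on whichever of $A$ and $B$ contains $i$. So, if $X$ is supported on $S$ and $Y=QXQ$, then
\begin{equation}\label{eq:orth}
f_i^TYf_k=(Qf_i)^TX(Qf_k)=0\qquad\text{for all }(i,k)\in S^c .
\end{equation}
Expanding the left side gives $|Y_{ik}|\le(2t+t^2)\|Y_S\|=(1-1/m)\|Y_S\|$. In turn, $\|X\|=\|\Theta_xY\Theta_x\|\le\rn{\Theta_x}^2\|Y_S\|$. Thus \eqref{eq:as} holds with $\alpha=1/m$ and $\kg=O(1)$.

\emph{A false edge.} By \eqref{eq:range}, $m^{-2}\ll\lambda\ll m^{-1}$, and $\delta=\lambda/(8m)$. Work on the event of Lemma~\ref{lem:tail}, which has probability at least $1-1/d$. Step 1 and \eqref{eq:mu} did not use the bound on $\eta$, so they remain valid, and now $\eta=O(m\lambda)\to0$.

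Suppose that $\hT$ is supported on $S$. Then the matrix of Step 2 is $X=\Theta_x-\hT$, and \eqref{eq:mu} gives $\|X\|\le\kg\mu=O(\lambda)\ll\theta_{\min}$. So $\hT$ has the signs \eqref{eq:pattern}. By Step 1, for distinct $j,k\in C$,
\begin{equation}\label{eq:E}
E_{aj},\ E_{bj},\ -E_{jk}\in[\lambda-\delta,\lambda+\delta],\qquad E_{jj}=0 .
\end{equation}
Substituting $Q=W-E$ gives $QXQ=Q-Q\hT Q=E-E\hT E$. With $p=Ef_a$ and $q=Ef_b$, equation \eqref{eq:orth} becomes
\begin{equation}\label{eq:clash}
f_a^TEf_b=p^T\hT q .
\end{equation}
By \eqref{eq:E} and $E_{ab}\le\lambda+\delta$, the left side is at most
\[
\lambda+\delta-\Big(2t+t^2-\frac{t^2}m\Big)(\lambda-\delta)=2\delta+\frac{1+t^2}{m}(\lambda-\delta)\le\frac{2\lambda}m .
\]

For the right side, \eqref{eq:E} gives $p_j\ge\lambda-\delta$ and $|p_j-q_j|\le2\delta$ for $j\in C$. The other six entries of $p-q=E(e_a-e_b)$ have size at most $2r$. Hence $p^Tp\ge m(\lambda-\delta)^2$ and $(p-q)^T(p-q)=O(\lambda^2)$. Both $\rn{W}\le\rn{Q}+dr$ and $\rn{\hT}\le\rn{\Theta_x}+d\|X\|$ are bounded, so the eigenvalues of $\hT$ lie between two positive constants. Therefore, for a constant $\gamma>0$ and large $m$,
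\[
p^T\hT q\ \ge\ \tfrac12\,p^T\hT p-\tfrac12\,(p-q)^T\hT(p-q)\ \ge\ \gamma m\lambda^2 .
\]
Now \eqref{eq:clash} gives $m^2\lambda\le2/\gamma$, which contradicts $\lambda\gg m^{-2}$.
\end{proof}

\begin{remark}
On this family $K_0=O(1)$. Under either degree convention, both parts of \cite[Theorem 1]{src} then require only $O(m^4\ln\frac2\epsilon)$ samples, and both exclude false edges with probability at least $1-1/d$. So both fail at $n=\lceil m^5\ln\frac2\epsilon\rceil$ for large $m$. By \eqref{eq:range}, every choice $K=o(1/\alpha)$ fails as well. Theorem~\ref{thm:main} requires $O(m^6\ln\frac2\epsilon)$ samples here, which is the correct order.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The recovery guarantee of the Signs method follows from Hoeffding's inequality, the optimality conditions of the graphical lasso, and the positivity of $X\mapsto QXW$. The same lemma handles the Uncoded method. The constant $K_0$ of \cite{src} can always be replaced by $\ks\kg/(2\alpha)$, and this order of dependence on $\alpha$ cannot be improved.

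\begin{thebibliography}{11}
\bibitem{src} M.~Tavassolipour, A.~Karamzade, R.~Mirzaeifard, S.~A. Motahari, and M.-T. Manzuri Shalmani, ``Structure learning of sparse GGMs over multiple access networks,'' arXiv:1812.10437, 2018.
\bibitem{rwry} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu, ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electron. J. Statist.}, vol.~5, pp.~935--980, 2011.
\bibitem{gknw} P.~Graczyk, B.~Ko{\l}odziejek, H.~Nakashima, and M.~Wilczy\'nski, ``From graphical lasso to atomic norms: High-dimensional pattern recovery,'' arXiv:2506.13353, 2025.
\bibitem{ps} C.~Peng and X.~Shen, ``Robust latent variable graphical models: Exact recovery and fundamental limits,'' arXiv:2610.27010, 2026.
\bibitem{vdgb} S.~van de Geer and P.~B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' \emph{Electron. J. Statist.}, vol.~3, pp.~1360--1392, 2009.
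\bibitem{vdgm} S.~van de Geer and P.~M\"uller, ``Quasi-likelihood and/or robust estimation in high dimensions,'' arXiv:1206.6721, 2012.
\bibitem{bed} O.~Banerjee, L.~El Ghaoui, and A.~d'Aspremont, ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \emph{J. Mach. Learn. Res.}, vol.~9, pp.~485--516, 2008.
\bibitem{liu} H.~Liu, F.~Han, M.~Yuan, J.~Lafferty, and L.~Wasserman, ``High dimensional semiparametric Gaussian copula graphical models,'' arXiv:1202.2169, 2012.
\bibitem{fan} R.~Fan, B.~Jang, Y.~Sun, and S.~Zhou, ``Precision matrix estimation with noisy and missing data,'' arXiv:1904.03548, 2019.
\bibitem{hoef} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{wain} M.~J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
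\end{thebibliography}

\end{document}
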